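# Tight Limits on Learning with Similarity Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning algorithms see their examples only through the values of a similarity function. The theory of kernels, and the more general theory of Balcan, Blum and Srebro, give margin conditions under which these values are enough to learn. They leave open whether margins are merely a convenient tool, which a better similarity function and a better algorithm could do without.

We determine the limits of this way of learning, over all similarity functions and all algorithms, for guarantees that hold under every distribution. One combinatorial parameter gives the sample complexity of learning from any similarity function. For linear separators on $\{0,\dots,N-1\}^d$ with $d\ge4$, the best pairwise similarity function with $b$-bit values has sample complexity $\Theta\big(\frac d\epsilon(1+\frac{\log N}{b})\big)$, and a random table attains this bound. Without a bound on $N$, no pairwise similarity function of finite precision allows one to learn even halfplanes. More generally, comparing $v+1$ points at a time suffices for every class of VC dimension $v$, and comparing $v$ points does not.

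## 1 Introduction

Kernel machines, nearest-neighbor rules and landmark methods share a division of labor. A domain expert supplies a function $K(x,x')$ that compares two objects, and a learning algorithm works with the resulting numbers. Balcan, Blum and Srebro [4] showed that $K$ need not be positive semi-definite for this to succeed. It is enough that most examples have a larger weighted average similarity to their own class than to the other class, by some margin. Further sufficient conditions were given in [5, 16, 21].

The conclusions of [4] ask for other conditions under which one can learn from a pairwise function, and stress that linear separation was only a tool of the analysis. Behind this lie two basic questions. When does a similarity function carry enough information to learn? And for which classes does such a function exist?

Known negative results do not answer them. Lower bounds on embeddings [7, 14], and the recent separations between learned and fixed features [6, 9, 18], restrict the predictor to be linear. Lower bounds on kernel evaluations [8] fix a hard kernel and count the entries that must be read. The restriction to linear predictors of large margin matters. For example, thresholds on the integers have no kernel of positive margin, since the Perceptron would then have a finite mistake bound. Yet the one-bit function $\mathbf 1[x<x']$ is enough to learn them. One might hope that some equally clever function handles halfplanes, or every learnable class. We show that none does.

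**Our Results:** We first define the *similarity dimension* of a class with respect to $K$ (Definition 4), and show that it determines the sample complexity up to constant factors (Theorem 1). Good kernels and good similarity functions both have small similarity dimension (Theorem 2).

Our main result (Theorem 4) finds the smallest similarity dimension that any $b$-bit function gives to linear separators on $\{0,\dots,N-1\}^d$. For pairwise functions and $d\ge4$ it is
$$\Theta\Big(d+\frac{d\log N}{b}\Big).$$
Thus the usual sample complexity $O(d/\epsilon)$ requires similarities about as precise as the coordinates themselves. At no precision can a designer beat a random table by more than a constant factor. For functions that compare $k$ points at a time and $d\ge 2k$, the second term becomes $(d\log N/b)^{1/(k-1)}$, and this is again tight. The lower bound uses a single family of learning problems, which defeats every similarity function and rules out even weak learning (Theorem 5).

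Finally, we determine how many points must be compared on an infinite domain (Theorems 7 and 8). Linear separators in $d\ge 2$ dimensions need exactly $d+1$. Classes of VC dimension $v\ge 2$ need exactly $v+1$ in the worst case. It follows that, even at infinite precision, no algorithm that depends continuously on pairwise similarities can learn halfplanes (Corollary 1).

Theorem 1 adapts classical arguments [12, 15], much as [1] does for partial concepts. The main new content is in the lower bounds. The proof of Theorem 5 duplicates points by Cauchy–Schwarz, an idea from quasi-randomness and multiparty communication [3, 10]. The proof of Theorem 7 uses Ramsey theory to make an arbitrary function canonical, in the spirit of [2].

## 2 Background and Notation

Let $X$ be a countable instance space and $C$ a class of functions $f:X\to\{-1,1\}$. A learning problem consists of a target $f\in C$ and a distribution $P$ on $X$. We write $[n]=\{1,\dots,n\}$, and logarithms are to base 2. A *halfspace* labels $x$ positive exactly when $g(x)>0$, for some affine function $g$.

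**Definition 1.** *A* similarity function of arity $k$ *is any function $K$ on $X^k$. It is* pairwise *if $k=2$, and it has* $b$ bits *if it takes at most $2^b$ values. The* array *of a tuple $\mathbf x=(x_1,\dots,x_n)$ is*
$$K[\mathbf x]=\big(K(x_{i_1},\dots,x_{i_k})\big)_{i_1,\dots,i_k\in[n]}.$$

**Definition 2.** *Let $x_1,\dots,x_{m+1}$ be drawn independently from $P$. A* learner with $m$ examples *receives $K[x_1,\dots,x_{m+1}]$ and the labels $f(x_1),\dots,f(x_m)$, and is told which of the points coincide. Its* error *is the probability that it fails to predict $f(x_{m+1})$. The* sample complexity *$m_K(C,\epsilon)$ is the least $m$ for which some learner has error at most $\epsilon$ for all $f\in C$ and all $P$. We call $C$* learnable from $K$ *if this is finite for every $\epsilon>0$.*

The learner knows $K$ and $C$, may be randomized, and has unlimited running time. The information about coincidences could be included in $K$ at the cost of one bit. We will compare our condition with the following two, taken from [4].

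**Definition 3.** *A function $K:X^2\to[-1,1]$ is* $(\epsilon,\gamma)$-good *for $(f,P)$ if there is $w:X\to[0,1]$ such that*
$$\Pr_{x\sim P}\big[\mathbf E_{x'\sim P}[f(x)f(x')w(x')K(x,x')]\ge\gamma\big]\ge1-\epsilon.$$
*It is* $\gamma$-kernel good *if $K(x,x')=\langle\phi(x),\phi(x')\rangle$ and some unit vector $\beta$ satisfies $f(x)\langle\beta,\phi(x)\rangle\ge\gamma$ almost surely.*

**Precision:** One real number can encode both of its arguments, so without a limit on precision a similarity function can simply hand over the data. The limit costs the theory of [4] nothing. Any function within $\gamma/2$ of an $(\epsilon,\gamma)$-good function is $(\epsilon,\gamma/2)$-good, so $O(\log(2/\gamma))$ bits suffice there. Any other theory whose guarantees survive small perturbations of $K$ is likewise a theory of functions with finitely many values.

## 3 A Necessary and Sufficient Condition for Learning

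### 3.1 Main Condition

The learner cannot tell apart two tuples with the same array. This suggests shattering arrays in place of sets of points.

**Definition 4.** *An array $A$ indexed by $[D]^k$ is* shattered *if for every $y\in\{-1,1\}^D$ there are distinct points $x_1,\dots,x_D$ and a target $f\in C$ with $K[x_1,\dots,x_D]=A$ and $f(x_i)=y_i$ for all $i$. The* similarity dimension *$\operatorname{sdim}(K,C)$ is the supremum of the sizes $D$ of shattered arrays.*

We call the points and the target a *witness* for $y$. Since the points may change with $y$, the similarity dimension is at least the VC dimension and can be much larger. Restricting a shattered array to a subset of $[D]$ gives a shattered array.

**Theorem 1.** *Let $D=\operatorname{sdim}(K,C)$ and $0<\epsilon\le1/8$. If $D$ is finite, then*
$$\frac{D-1}{16\epsilon}\le m_K(C,\epsilon)\le\frac D\epsilon .$$
*If $D$ is infinite, then every learner, with any number of examples, has worst-case error at least $1/2$.*

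*Proof.* Call the array of $m+1$ points, together with their coincidences, a *pattern*. For a pattern $\Pi$, let $H(\Pi)\subseteq\{-1,1\}^{m+1}$ consist of all labelings that targets in $C$ give to tuples with pattern $\Pi$. If $H(\Pi)$ shatters a set of positions, then these positions hold distinct points and their subarray is shattered. So $H(\Pi)$ has VC dimension at most $D$.

Join two members of $H(\Pi)$ by an edge if they differ in one position. Haussler, Littlestone and Warmuth [15] showed that, for a set of VC dimension at most $D$, this graph has an orientation with all out-degrees at most $D$. Fix one for each $\Pi$.

The learner inserts the test point among the examples at a uniformly random position $j$ and forms the resulting pattern $\Pi$. The known labels are consistent with one vertex of $H(\Pi)$ or with the two ends of one edge. The learner predicts according to that vertex, or according to the head of that edge. The rearranged sequence is independent of $j$, and a mistake requires an edge in direction $j$ leaving the true labeling. Hence
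$$\text{error}\le \frac{D}{m+1},\tag{3.1}$$
which gives the upper bound.

For the lower bound assume $D\ge2$. Take a shattered array of size $D$, choose $y$ uniformly, and take its witness. Give $x_1$ mass $1-8\epsilon$ and every other $x_i$ mass $8\epsilon/(D-1)$. The pattern depends only on the indices drawn, so it is independent of $y$. If $m\le(D-1)/(16\epsilon)$, then with probability at least $8\epsilon\,(1-8\epsilon m/(D-1))\ge4\epsilon$ the test index is absent from the sample. In that event the learner errs with probability $1/2$. So for some $y$ its error is at least $2\epsilon$.

If the dimension is infinite, use the uniform distribution on a witness of arbitrarily large size $D'$. The same argument gives error at least $\frac12(1-m/D')$. □

The lower bound still holds if the learner is given the whole shattered array and the index of every point drawn. Unlabeled examples therefore cannot circumvent it.

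### 3.2 Relationship to the Margin Conditions

Both conditions of Definition 3 bound the similarity dimension, even after rounding.

**Theorem 2.** *Let $K,\tilde K:X^2\to[-1,1]$.*

*(a) If $K$ is $(\epsilon,\gamma)$-good for all $f\in C$ and all $P$, with $\epsilon<1/2$, and $|\tilde K-K|\le\gamma/2$, then $\operatorname{sdim}(\tilde K,C)\le4/((1-2\epsilon)\gamma)^2$.*

*(b) If $K$ is $\gamma$-kernel good for all $f\in C$ and all $P$, and $|\tilde K-K|\le\gamma^2/2$, then $\operatorname{sdim}(\tilde K,C)\le2/\gamma^2$.*

*Proof.* Let $A$ be a shattered $D\times D$ array of $\tilde K$. For each $y$, apply the hypothesis to the uniform distribution on a witness for $y$.

(a) We obtain $u\in[-1,1]^D$ with $y_i(Au)_i/D\ge\gamma/2$ for at least $(1-\epsilon)D$ indices $i$. Let $\psi(s)$ be $2s/\gamma$ clipped to $[-1,1]$. The contraction principle [17] says that composing with a $\lambda$-Lipschitz function multiplies a Rademacher average by at most $\lambda$. For uniform $y$ this gives
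$$1-2\epsilon\le\mathbf E_y\sup_{u\in[-1,1]^D}\frac1D\sum_iy_i\,\psi\Big(\frac{(Au)_i}D\Big)\le\frac{2}{\gamma D^2}\mathbf E_y\|A^{\top}y\|_1\le\frac2{\gamma\sqrt D}.$$

(b) The witness satisfies $\|\sum_iy_i\phi(x_i)\|\ge\gamma D$, so $y^\top Ay\ge\gamma^2D^2/2$. The average of $y^\top Ay$ over $y$ is $\operatorname{tr}A\le D$. □

### 3.3 Extensions

**A Condition on Single Targets:** For functions of finite precision, the condition can be checked one target at a time. Call a sequence of distinct points *homogeneous* if any two of its subsequences of equal length have the same array. For pairwise $K$, this means that $K(x_i,x_j)$ depends only on whether $i<j$, $i=j$ or $i>j$. The following is an analogue of the alternation criterion of model theory [20].

**Theorem 3.** *Let $K$ take finitely many values. Then $C$ is learnable from $K$ if and only if there is a bound on the length of homogeneous sequences whose labels under some $f\in C$ alternate.*

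*Proof.* Given such a sequence of length $2D$, choose one point from each consecutive pair. This produces every labeling of $D$ points, always with the same array. Conversely, apply Ramsey's theorem to the subsets of each size at most $k$. A sufficiently large shattered array then contains a homogeneous subarray of any prescribed size. This subarray is shattered, so it has a witness with alternating labels. Now use Theorem 1. □

**Combining Similarity Functions:** Suppose that $C_i$ is learnable from a finite-valued $K_i$, for $i=1,\dots,s$. Along a sequence that is homogeneous for $(K_1,\dots,K_s)$, each $f_i\in C_i$ changes sign a bounded number of times, and so does any Boolean function of $f_1,\dots,f_s$. These combinations are therefore learnable as well. For example, boxes and decision trees of bounded size on $\mathbb Z^d$ are learnable from the $d$ bits $\mathbf 1[x_i<x_i']$.

## 4 The Best Similarity Function for Linear Separators

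We now let the designer choose $K$. Let $\mathcal H_{d,N}$ be the class of halfspaces on $\{0,\dots,N-1\}^d$. For $N\ge2$ its VC dimension is $d+1$.

**Theorem 4 (Main).** *Fix $k\ge2$. For all integers $d\ge2k$, $N\ge2$ and $b\ge1$,*
$$\min_K\ \operatorname{sdim}(K,\mathcal H_{d,N})=\Theta\Big(d+\Big(\frac{d\log N}b\Big)^{1/(k-1)}\Big),$$
*where $K$ ranges over all $b$-bit similarity functions of arity $k$, and the constants depend only on $k$. In particular, for $d\ge4$ and $\epsilon\le1/8$, the best pairwise $b$-bit function has sample complexity $\Theta\big(\frac d\epsilon(1+\frac{\log N}b)\big)$.*

The lower bound comes from a random learning problem that does not depend on $K$. It therefore applies to randomly chosen similarity functions too.

**Theorem 5 (A problem that is hard for every similarity function).** *For every $k\ge2$ there is $a>0$ such that the following holds for all sufficiently large $N$. There is a random learning problem, with target in $\mathcal H_{2k,N}$, on which every learner that uses a $b$-bit function of arity $k$ and $m\ge k$ examples, where*
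$$b\,(m+1)^{k-1}\le a\log N,$$
*has expected error at least $\frac12-N^{-a}$.*

The upper bound uses nothing about halfspaces.

**Theorem 6 (Tightness).** *Let $C$ have VC dimension $v$ on a finite set $X$ with $|X|\ge2$, and let $k\ge2$. Choose the values of $K:X^k\to[2^b]$ independently and uniformly. With probability at least $1-|X|^{-2}$,*
$$\operatorname{sdim}(K,C)<\Big\lceil\max\big\{10v,\ (80\log|X|/b)^{1/(k-1)}\big\}\Big\rceil .$$

In the hard problem, positive examples lie just above the graph of a random polynomial of degree less than $2k$, and negative examples lie just below it. Changing a label amounts to shifting a point vertically. Shifts of up to $2k$ points can be absorbed by perturbing the polynomial, but the sample is much larger than that. Section 4.1 shows that an array of arity $k$ nevertheless cannot detect shifts of all the points. The three theorems are then proved in Sections 4.2–4.4.

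### 4.1 Arrays Cannot Detect Shifts

Fix integers $k\ge2$, $T\ge2k$ and $M>k$, and put
$$G=(2T)^{2k},\qquad L=TG^k,\qquad Z=[T]\times\mathbb R .$$
Let $p$ be a polynomial of degree less than $2k$ whose coefficients are independent and uniform in $[0,L]$. Let $t_1,t_2,\dots$ be uniform in $[T]$, independent of each other and of $p$.

The proof is an induction on the arity. Each step lowers the arity by one and lets the function know two more values of $p$.

**Definition 5.** *For $0\le j\le k$, an* experiment of level $j$ with $c$ colors *consists of*

- *a set $S\subseteq[T]$ with $|S|\le2(k-j)$;*
- *a measurable function $F$ on $\mathbb R^S\times Z^j$ taking at most $c$ values;*
- *functions $\sigma_1,\dots,\sigma_n:[T]\to[-G^{k-j},G^{k-j}]$, called* shifts, *where $n=M-k+j$.*

*Its* outcome *is the random array*
$$\big(F(p|_S;z_{i_1},\dots,z_{i_j})\big)_{i_1,\dots,i_j\in[n]},\qquad z_i=\big(t_i,\ p(t_i)+\sigma_i(t_i)\big).$$
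*Let $\delta_j(c)$ be the supremum, over these experiments, of the total variation distance between the outcome and the outcome obtained when all shifts are set to zero.*

At level 0 the outcome is $F(p|_S)$, so $\delta_0(c)=0$.

**Lemma 1.** *For $1\le j\le k$,*
$$\delta_j(c)\le M\,c^{\,jM^{j-1}/2}\,\big(\delta_{j-1}(2)+2k/T\big)^{1/2}.$$

*Proof.* Set the shifts to zero one at a time. There are at most $M$ steps, so it suffices to bound the distance in one step. By symmetry, suppose that this step changes the last shift from $\sigma$ to $0$. Write $\sigma_1,\dots,\sigma_{n-1}$ for the current values of the other shifts.

Condition on $p,t_1,\dots,t_{n-1}$. This fixes every entry of the outcome that does not involve the index $n$. There are at most $jM^{j-1}$ remaining entries. Call their list the *type* $\tau(z_n)$ of the last point. For $\alpha\in\{\sigma,0\}$, let $\mu_\alpha$ be the distribution of $\tau(t,p(t)+\alpha(t))$ for uniform $t\in[T]$. By Cauchy–Schwarz, the distance in this step is at most
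$$\tfrac12\,\mathbf E\|\mu_\sigma-\mu_0\|_1\le\tfrac12\,c^{\,jM^{j-1}/2}\big(\mathbf E\|\mu_\sigma-\mu_0\|_2^2\big)^{1/2}.\tag{4.1}$$

For $\alpha,\alpha'\in\{\sigma,0\}$ and $t,t'\in[T]$, define
$$R_{\alpha\alpha'}(t,t')=\Pr_{p,t_1,\dots,t_{n-1}}\big[\tau(t,p(t)+\alpha(t))=\tau(t',p(t')+\alpha'(t'))\big].$$
Expanding the square, with $t,t'$ independent and uniform, gives
$$\mathbf E\|\mu_\sigma-\mu_0\|_2^2=\mathbf E_{t,t'}\big[R_{\sigma\sigma}-R_{\sigma0}-R_{0\sigma}+R_{00}\big].\tag{4.2}$$
We show that the four terms are nearly equal when $t$ and $t'$ are distinct and outside $S$. Fix such $t,t'$, and fix $\alpha,\alpha'$.

*Absorbing two shifts.* Let $\ell$ be the Lagrange polynomial that vanishes on $S$ and has $\ell(t)=\alpha(t)$ and $\ell(t')=\alpha'(t')$. There are at most $2k$ nodes, so $\deg\ell<2k$. Put $B=G^{k-j}$. The denominators in the Lagrange formula are nonzero integers. Hence $|\ell|\le2BT^{2k-1}$ on $[T]$, and the absolute values of the coefficients of $\ell$ sum to at most $2B(T+1)^{2k-1}\le G^k$.

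The distributions of $p$ and $p-\ell$ are therefore at total variation distance at most $G^k/L=1/T$. So replacing $p$ by $p-\ell$ throughout the definition of $R_{\alpha\alpha'}(t,t')$ changes it by at most $1/T$. After this replacement:

- the values $p|_S$ are unchanged;
- the two points being compared are $z=(t,p(t))$ and $z'=(t',p(t'))$, with no shifts;
- the other points have shifts $\sigma_i-\ell$, bounded by $B+2BT^{2k-1}\le G^{k-j+1}$.

*Lowering the arity.* Let $S'=S\cup\{t,t'\}$, and note that $p|_{S'}$ determines $z$ and $z'$. Define $F'(p|_{S'};w_1,\dots,w_{j-1})\in\{0,1\}$ as follows. It equals 1 if and only if, for every $j$-tuple formed from the symbols $*,w_1,\dots,w_{j-1}$ with repetitions allowed, the function $F(p|_S;\cdot)$ takes the same value for $*=z$ as for $*=z'$.

Each entry of a type involves at most $j-1$ of the points $z_1,\dots,z_{n-1}$. Thus $\tau(z)=\tau(z')$ exactly when all entries of the array of $F'$ on $z_1,\dots,z_{n-1}$ equal 1. That array is the outcome of an experiment of level $j-1$ with two colors, given by $S'$, $F'$ and the shifts $\sigma_i-\ell$.

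Let $R^*(t,t')$ be the probability that all its entries equal 1 when the shifts are set to zero. Neither $S'$ nor $F'$ depends on $\alpha,\alpha'$, so $R^*$ does not either. We have shown that
$$|R_{\alpha\alpha'}(t,t')-R^*(t,t')|\le\delta_{j-1}(2)+1/T.\tag{4.3}$$

The excluded pairs $(t,t')$ have probability at most $(2|S|+1)/T\le(4k-3)/T$, and on them the bracket in (4.2) is at most 2. Hence
$$\mathbf E\|\mu_\sigma-\mu_0\|_2^2\le4\big(\delta_{j-1}(2)+1/T\big)+2(4k-3)/T\le4\big(\delta_{j-1}(2)+2k/T\big).$$
Substituting into (4.1) and summing over the steps proves the lemma. □

**Lemma 2.** *For $c\ge2$, we have $\delta_k(c)\le4M^2c^{\,kM^{k-1}}(2k/T)^{2^{-k}}$.*

*Proof.* Let $e_j=\delta_j(c)+2k/T$ and $Q=2Mc^{\,kM^{k-1}/2}$. We have $\delta_{j-1}(2)\le\delta_{j-1}(c)$. Since $2k/T\le1$, we also have $2k/T\le e_{j-1}^{1/2}$. Lemma 1 therefore gives $e_j\le Qe_{j-1}^{1/2}$. Iterating from $e_0=2k/T$ yields $e_k\le Q^2e_0^{2^{-k}}$. □

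### 4.2 Proof of Theorem 5

Let $T=\lfloor N^{1/(5k^2)}\rfloor$ and $M=m+1$. For large $N$ we have $T\ge2k$ and $T\ge N^{1/(6k^2)}$. Define
$$\iota(t,u)=(t,t^2,\dots,t^{2k-1},\lfloor u\rfloor)\in\mathbb Z^{2k}.$$

Draw $p(t)=\sum_{i<2k}p_it^i$ as in Section 4.1. The distribution $P_p$ chooses $t\in[T]$ and $y\in\{-1,1\}$ uniformly. It outputs $\iota(t,p(t)+1)$ if $y=1$, and $\iota(t,p(t))$ if $y=-1$. These points lie in the grid, because their coordinates are nonnegative and at most
$$2kLT^{2k-1}+1\le T^{3k^2+2k+1}+1<N.$$
Since $\lfloor p(t)\rfloor\le p(t)<\lfloor p(t)+1\rfloor$, the label $y$ is the one given by the halfspace
$$x_{2k}>p_0+p_1x_1+\dots+p_{2k-1}x_{2k-1}.$$
This halfspace is the target.

Now let $K$ be any $b$-bit function of arity $k$. Define $F(z_1,\dots,z_k)=K(\iota(z_1),\dots,\iota(z_k))$, using a fixed value of $K$ when an argument falls outside the grid. Condition on the labels $y_1,\dots,y_M$ of the examples and the test point. The array seen by the learner is then the outcome of an experiment of level $k$, with $S=\emptyset$ and constant shifts $(1+y_i)/2$. So the joint distribution of labels and array is within $\delta_k(2^b)$ of one in which they are independent.

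Except with probability $M^2/T$, the $t_i$ are distinct and the learner is told that no points coincide. If the array is independent of the labels and no coincidences are reported, the error is exactly $1/2$. The expected error is therefore at least $1/2-\eta$, where by Lemma 2
$$\eta=\delta_k(2^b)+\frac{M^2}T\le5M^2\,2^{bkM^{k-1}}(2k/T)^{2^{-k}}\le10\cdot2^{(k+2)bM^{k-1}}\,T^{-2^{-k}}.$$

Take $a=1/(6k^2(k+2)2^{k+1})$. Then $T^{-2^{-k}}\le N^{-2(k+2)a}$, and the hypothesis gives $2^{(k+2)bM^{k-1}}\le N^{(k+2)a}$. Hence $\eta\le10N^{-(k+2)a}\le N^{-a}$ for large $N$. □

### 4.3 Proof of Theorem 6: Tightness

Let $D$ be the integer in the statement. Consider two tuples $\mathbf x,\mathbf x'$, each of $D$ distinct points, that differ in at least $D/10$ positions. The event $K[\mathbf x]=K[\mathbf x']$ requires at least $D^k/10$ equations between two different cells of the table of $K$, one for each index tuple whose first index is such a position.

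Each cell occurs at most once on the left of an equation and at most once on the right. The equations therefore form disjoint paths and cycles, and every cycle has length at least two. At least half of the equations form a forest, and these hold independently with probability $2^{-b}$ each. So
$$\Pr\big[K[\mathbf x]=K[\mathbf x']\big]\le2^{-bD^k/20}\le|X|^{-4D}.$$
There are at most $|X|^{2D}$ pairs of tuples. With probability at least $1-|X|^{-2}$, any two such tuples with the same array thus differ in fewer than $D/10$ positions.

Assume this, and fix a tuple $\mathbf x$ of $D$ distinct points. Every labeling with a witness of array $K[\mathbf x]$ is within Hamming distance $D/10$ of a labeling that $C$ gives to $\mathbf x$. By Sauer's lemma [19], $C$ gives $\mathbf x$ at most $\sum_{i\le v}\binom Di$ labelings. Since $v\le D/10$, the number of labelings with a witness is at most
$$\Big(\sum_{i\le D/10}\binom Di\Big)^2\le2^{2h(1/10)D}<2^D,$$
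where $h(1/10)<0.47$ is the binary entropy. So no array of size $D$ is shattered. □

### 4.4 Proof of Theorem 4

The upper bound is Theorem 6 with $v=d+1$ and $\log|X|=d\log N$.

For the lower bound, let $N'=N^{\lfloor d/2k\rfloor}$, so that $\log N'\ge d\log N/(4k)$. Writing coordinates in base $N$ embeds $\{0,\dots,N'-1\}^{2k}$ in $\{0,\dots,N-1\}^d$, and every halfspace on the first grid extends to one on the second. Put $M=\lfloor(a\log N'/b)^{1/(k-1)}\rfloor$.

Suppose that $N'$ is sufficiently large and $M>k$. By Theorem 5, every learner with $M-1$ examples has error at least $1/4$ on some problem. By (3.1), $\operatorname{sdim}(K,\mathcal H_{d,N})\ge M/4$.

Otherwise $d\log N/b$ is bounded in terms of $k$. In both cases we also have $\operatorname{sdim}(K,\mathcal H_{d,N})\ge d+1$, and the lower bound follows. The statement about sample complexity follows from Theorem 1. □

## 5 How Many Points Must Be Compared

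Letting $N$ grow in Theorem 4 shows that halfspaces on $\mathbb Z^{2k}$ cannot be learned from any finite-valued function of arity $k$. We now find the exact arity at which learning becomes possible. A *hyperplane concept* is positive on an affine hyperplane and negative elsewhere.

**Theorem 7 (Arity $k$ fails in dimension $k$).** *Let $k\ge2$, and let $K$ be any similarity function of arity $k$ on $\mathbb Z^k$ with finitely many values. Then both halfspaces and hyperplane concepts have infinite similarity dimension with respect to $K$.*

**Theorem 8 (One more point suffices).** *Every class of VC dimension $v$ has a $(v+1)$-bit similarity function of arity $v+1$ with similarity dimension $v$. Halfspaces on $\mathbb Z^d$ have a finite-valued similarity function of arity $d+1$ with similarity dimension $d+1$.*

Hyperplane concepts on $\mathbb Z^k$ have VC dimension $k$. Indeed, they shatter $k$ affinely independent points, while among $k+1$ points on a hyperplane one lies in the affine hull of the others. So both arities in Theorem 8 are optimal for $v,d\ge2$. In particular, pairwise similarity functions suffice for every class of VC dimension one, and already fail at VC dimension two.

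### 5.1 Proof of Theorem 7

A surjection $s:[n]\to[h]$ is *rigid* if the values $1,\dots,h$ first appear in that order. Compositions of rigid surjections are rigid. We use the following form of the theorem of Graham and Rothschild [13].

**Dual Ramsey Theorem.** *For all $r\le h$ and $c$ there is $n$ with the following property. For every $c$-coloring of the rigid surjections $[n]\to[r]$, there is a rigid $s:[n]\to[h]$ such that the maps $u\circ s$, for rigid $u:[h]\to[r]$, all have the same color.*

Applying it once for each $r$ and composing the resulting maps, we may take one $n$ and one $s$ that work for all $r\le h$ simultaneously.

Fix $D$. We construct a shattered array of size $D$. Choose rational polynomials $q_1,\dots,q_{h-1}$ of degree less than $k$ such that every assignment of signs $\pm1$ to at most $k$ elements of $[D]$ is interpolated by one of them. For $i\in[D]$ define
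$$z_i^{\pm}=(q_1(i),\dots,q_{h-1}(i),\pm1)\in\mathbb Q^h .$$
Let $\Sigma$ be the finite set of all their coordinates. The midpoints $(z_i^++z_i^-)/2$ lie on a polynomial curve of degree less than $k$. They therefore lie in a translate of a subspace $W\subseteq\mathbb Q^{h-1}\times\{0\}$ of dimension at most $k-1$. Let $e_h$ be the last basis vector and put $U=W+\mathbb Qe_h$, so that $\dim U\le k$.

We view vectors as functions of their coordinates, so $z\circ s\in\mathbb Q^n$ for $z\in\mathbb Q^h$ and $s:[n]\to[h]$. Let $c$ be the number of functions from $(\Sigma^h)^k$ to the range of $K$, and take $n$ as above for $h$ and $c$.

Choose a linear map $\pi:\mathbb Q^n\to\mathbb Q^k$ that is injective on $\{z\circ s:z\in U\}$ for every surjection $s:[n]\to[h]$. A generic map has this property, since there are finitely many such subspaces and each has dimension at most $k$. Scale $\pi$ so that $\pi(\Sigma^n)\subseteq\mathbb Z^k$.

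For $r\le h$, color each rigid surjection $g:[n]\to[r]$ by the function
$$(w_1,\dots,w_k)\in(\Sigma^r)^k\ \longmapsto\ K\big(\pi(w_1\circ g),\dots,\pi(w_k\circ g)\big).\tag{5.1}$$
Let $s$ be the rigid surjection given by the theorem, and set $x_i^\pm=\pi(z_i^\pm\circ s)$.

*The labels.* The map $z\mapsto\pi(z\circ s)$ is injective on $U$, so the image of $e_h$ lies outside the image of $W$. Hence there is an affine function $\lambda$ on $\mathbb Q^k$ with $\lambda(x_i^\pm)=\pm1$ for all $i$. Both the halfspace $\lambda>0$ and the hyperplane $\lambda=1$ label every $x_i^+$ positive and every $x_i^-$ negative. The $2D$ vectors $z_i^\pm$ are distinct, because $k\ge2$, and their differences lie in $U$. So the points $x_i^\pm$ are distinct.

*The array.* It remains to show that $K[x_1^{y_1},\dots,x_D^{y_D}]$ does not depend on $y\in\{-1,1\}^D$. Fix $i_1,\dots,i_k\in[D]$, and form the $k\times h$ matrix whose $l$-th row is $z_{i_l}^{y_{i_l}}$. Delete every column that repeats an earlier column. This leaves rows $w_1,\dots,w_k\in\Sigma^r$ for some $r\le h$, and
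$$z_{i_l}^{y_{i_l}}=w_l\circ u\qquad(l=1,\dots,k)$$
for a rigid surjection $u:[h]\to[r]$.

The first $h-1$ columns do not depend on $y$. By the choice of the polynomials, the last column $(y_{i_1},\dots,y_{i_k})$ repeats one of them and is deleted. So $r$ and $w_1,\dots,w_k$ do not depend on $y$; only $u$ can.

The entry of the array at $(i_1,\dots,i_k)$ is the color (5.1) of $u\circ s$, evaluated at $(w_1,\dots,w_k)$. By the choice of $s$, this color does not depend on $u$. Hence the array is shattered. □

### 5.2 Proof of Theorem 8

For a class of VC dimension $v$, let $K(x_1,\dots,x_{v+1})$ be a labeling of these points that no target produces. The array of any $v+1$ points then names a labeling that has no witness. So the similarity dimension is at most $v$.

For halfspaces, let $K(x_1,\dots,x_{d+1})$ list the signs of all minors of the matrix with rows $(1,x_i)$. The array of $d+2$ points gives the signs of all minors of their $(d+2)\times(d+1)$ matrix. These signs identify a minimal dependent set $I$ of rows. By Cramer's rule they also determine, up to a common sign, the signs of the coefficients in the dependency $\sum_{i\in I}\theta_i(1,x_i)=0$.

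Every affine $g$ satisfies $\sum_{i\in I}\theta_ig(x_i)=0$, and some $\theta_i$ is positive. So no halfspace gives each $x_i$, $i\in I$, the label $\operatorname{sign}\theta_i$. This holds for every tuple with the given array, so the similarity dimension is at most $d+1$.

In both cases the VC dimension is a matching lower bound. □

### 5.3 Similarities of Infinite Precision

Theorem 7 also limits common ways of using exact real values.

**Corollary 1.** *Let $K$ be any pairwise similarity function with values in $[-1,1]$. For any number of examples, a learner has worst-case error at least $1/2$ on halfspaces in each of the following cases.*

*(a) $X=\mathbb Z^2$, and the learner's probability of predicting $+1$ is a continuous function of the matrix in $[-1,1]^{(m+1)\times(m+1)}$ that it receives.*

*(b) $X=\mathbb Z^3$, and the learner only compares similarities of pairs that share a point.*

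*(c) $X=\mathbb Z^4$, and the learner uses only the relative order of the similarities.*

*Proof.* In (a), the probability is uniformly continuous. For any $\eta>0$, rounding $K$ to a fine enough finite set therefore changes the error by at most $\eta$. In (b) and (c), the results of the comparisons form a finite-valued similarity function of arity 3 and 4, respectively. In each case apply Theorems 7 and 1. □

Case (a) includes every learner that observes the similarities through independent Gaussian noise. Case (b) includes nearest-neighbor rules and the comparison-based classifiers of Wang, Yang and Feng [21].

## 6 Conclusions

A class is learnable from a similarity function exactly when its similarity dimension is finite. This condition includes the margin conditions of [4], and it covers boxes and decision trees of bounded size with no margin assumption. It does not cover halfplanes, for any pairwise function of finite precision. So every theory of pairwise similarity that tolerates perturbations must assume something about linear separators beyond separability, as the margin theories do. From dimension four on, Theorem 4 gives the exact trade-off between precision and sample size.

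Our results concern guarantees that hold under every distribution, and the learner of Theorem 1 is not efficient in general. It would be useful to identify conditions beyond margins under which it can be made efficient. One quantitative question also remains. For $k\le d<2k$, and in particular for pairwise functions in two and three dimensions, Theorem 7 shows that learning on $\mathbb Z^d$ is impossible, but we do not know the correct dependence on $N$ for finite grids.

**Related Notions of Arity:** In the high-arity PAC theory of Coregliano and Malliaris [11], the labels are attached to tuples and the learner sees the points. Here the labels are attached to single points, and the arity limits what the learner can see.
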